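\documentclass[11pt,onecolumn]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\tG}{{G^*}}
\newcommand{\oG}{{\widehat{G}}}
\newcommand{\fG}{{\tilde{G}_\tau}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}

\title{A short proof of metric recovery by Jaccard filtering\\ in perturbed geometric networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network often records which of its nodes are close in some hidden space, but with errors. Parthasarathy, Sivakoff, Tian and Wang modeled this by sampling $n$ points from a doubling measure on a compact geodesic space, joining nearby points, and then deleting and inserting edges at random. They proved that, under bounds on the density and the noise, discarding the edges whose Jaccard index is below a suitable threshold restores the shortest path metric within a factor of $2$. We give a short proof of their theorem. It rests on two inequalities between neighbor counts, both obtained from one use of Markov's inequality, and it treats deletions and insertions together. The proof works for an explicit interval of thresholds which, under their hypotheses, contains theirs, and it gives failure probability at most $n^{-2}$.
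\end{abstract}

\section{Introduction}

Distances in a network are fragile. As the small-world model of Watts and Strogatz \cite{WS98} illustrates, a small proportion of random long edges can erase the large-scale geometry of a graph. Local statistics are more stable, and this suggests using them to decide which edges to trust. For example, common neighbors have been used to estimate hidden distances by Sarkar, Chakrabarti and Moore \cite{SCM10}, and to prune long edges by Abraham, Chechik, Kempe and Slivkins \cite{ACKS12}.

Parthasarathy, Sivakoff, Tian and Wang \cite{PSTW17} obtained a guarantee of this kind for the \emph{Jaccard index}, the fraction of the neighbors of two nodes that they share. In their model, a true graph $\tG$ joins the pairs at distance at most $r$ among $n$ points drawn from an $L$-doubling measure on a compact geodesic space. Every ball of radius $r/2$ has mass at least $s$. The graph is observed after each edge has been deleted with probability $p$ and each non-edge inserted with probability $q$. Their main theorem gives conditions on $s,p,q$ and a threshold $\tau$ under which the observed edges of index at least $\tau$ determine the metric of $\tG$ within a factor of $2$, with high probability.

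Later work has considered other filters and other noise models. Kahle, Tian and Wang \cite{KTW19} filter by clique size. This tolerates larger $q$, but it gives a factor of $3$ and also needs an upper bound on the masses of balls. Huang, Jiradilok and Mossel \cite{HJM26} recover distances in general metric measure spaces when the edge probability is bi-Lipschitz in the distance near zero, a condition that excludes the present model. We know of no proof of the Jaccard theorem other than the original one.

\paragraph{Our work.}
We prove that, in the model above, the factor-$2$ guarantee holds with probability at least $1-n^{-2}$ whenever
\[
2q+\frac{8\ln n}{(1-p)s(n-2)}\;\le\;\tau\;\le\;\frac{(1-p)^2}{4(L^2+2q/s)}.
\]
This includes the main theorem of \cite{PSTW17} for its whole range of parameters. Three changes make the proof short.

First, we split the observed common neighbors of a pair into \emph{genuine} ones, which are also common neighbors in $\tG$, and \emph{false} ones, and we bound the false ones for \emph{every} pair. All that is needed is that a false common neighbor requires an inserted edge. The original proof instead conditions on the pair having no common neighbor in $\tG$, renormalizes the measure, computes the resulting binomial laws, and estimates the symmetric difference of two balls.

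Second, we compare counts directly, without showing that either is close to its mean. One comparison lemma replaces the separate Chernoff bounds for numerators and denominators, the choice of deviation parameters, and a case distinction on $q$.

Third, deletions need no analysis of their own. The inequality that lets a true edge pass the filter also supplies a detour for that edge if it has been deleted. So no counterpart of Lemma 3.1, Corollary 3.2, Theorem 3.4 or Lemma 4.1 of \cite{PSTW17} is required.

\paragraph{Remarks and discussion.}
We keep several ideas from \cite{PSTW17}: fixing a pair and summing over the other nodes, comparing two balls centered at the midpoint of a true edge, and replacing edges by paths of length two. The comparison lemma is the classical exponential moment method, applied to two sums at once. Koufogiannakis and Young use the method in this way in \cite[Lemma 10 and the proof of Lemma 1]{KY14}, and we claim no novelty for it. We prove the version we need, so the argument depends on no cited result.

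\section{Model for the perturbed network}
\label{sec:model}

The setting is that of \cite[Section 2]{PSTW17}. Throughout, $(X,d_X)$ is a compact geodesic metric space. In particular, any $u,v\in X$ have a \emph{midpoint}, a point at distance $d_X(u,v)/2$ from both. We write $\B(x,R)$ for the open ball with center $x$ and radius $R$.

\begin{definition}[Doubling measure]
A Borel probability measure $\mu$ on $X$ is \emph{$L$-doubling} if $0<\mu(\B(x,2R))\le L\,\mu(\B(x,R))$ for all $x\in X$ and $R>0$. Necessarily $L\ge1$.
\end{definition}

\paragraph{Network model.}
Fix an $L$-doubling measure $\mu$, a radius $r>0$, and a number $s>0$ such that
\[
\mu(\B(x,r/2))\ge s\qquad\text{for all }x\in X.
\]
Let $V$ consist of $n\ge3$ nodes whose positions are drawn independently from $\mu$. The \emph{true graph} $\tG$ joins distinct nodes $u,v$ when $d_X(u,v)\le r$.

\begin{definition}[Observed graph]
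Let $0\le p<1$ and $0\le q\le 1$. Given the positions, the \emph{observed graph} $\oG$ contains each edge of $\tG$ with probability $1-p$ and each other pair of distinct nodes with probability $q$, independently over all pairs.
\end{definition}

For a graph $G$ on $V$, let $N_G(u)$ be the set of neighbors of $u$. Let $d_G$ be the shortest path metric with unit edge lengths, equal to $\infty$ between different components.

\begin{definition}[Jaccard filtering]
The \emph{Jaccard index} of an edge $(u,v)$ of $\oG$ is
\[
\rho_{u,v}=\frac{|N_\oG(u)\cap N_\oG(v)|}{|N_\oG(u)\cup N_\oG(v)|}.
\]
The \emph{filtered graph} $\fG$ has node set $V$ and consists of the edges of $\oG$ with $\rho_{u,v}\ge\tau$.
\end{definition}

\paragraph{Problem statement and main results.}
We want $d_\fG$ to be a \emph{$2$-approximation} of $d_\tG$, meaning that $\frac12 d_\tG\le d_\fG\le 2d_\tG$ on all pairs of nodes. Section \ref{sec:counts} proves two estimates for a single pair. Theorem \ref{thm:main} combines them, and Corollary \ref{cor:original} gives the result with the parameters of \cite{PSTW17}. All parameters may depend on $n$.

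\section{Counting the neighbors of a pair}
\label{sec:counts}

In this section the threshold satisfies the following condition, which implies $0<\tau\le(1-p)^2/4\le1/4$.

\begin{description}
\item[\textsf{[Assumption-T]:}]
$\displaystyle\quad 2q+\frac{8\ln n}{(1-p)s(n-2)}\;\le\;\tau\;\le\;\frac{(1-p)^2}{4(L^2+2q/s)}.$
\end{description}

Consider two distinct nodes $u,v$, adjacent or not. Call a node of $N_\oG(u)\cap N_\oG(v)$ \emph{genuine} if it also lies in $N_\tG(u)\cap N_\tG(v)$, and \emph{false} otherwise. Set
\[
T=\#\{\text{genuine nodes}\},\qquad F=\#\{\text{false nodes}\},\qquad
U=|\{u,v\}\cup N_\oG(u)\cup N_\oG(v)|.
\]
If $(u,v)$ is an edge of $\oG$, then $u$ and $v$ already belong to $N_\oG(u)\cup N_\oG(v)$, so
\begin{equation}\label{eqn:index}
\rho_{u,v}=\frac{T+F}{U}.
\end{equation}

For the rest of this section we fix the positions of $u$ and $v$, and $\Prob$ and $\E$ refer to the remaining randomness. Let $T_w,F_w,U_w\in\{0,1\}$ be the contributions of a node $w\in V$ to the three counts. For $w\in\{u,v\}$ they are constant. For any other $w$ they depend only on the position of $w$ and on the random choices for the pairs $(u,w)$ and $(v,w)$. Hence the triples $(T_w,F_w,U_w)$, $w\in V$, are independent, and the following lemma lets us compare $T$ and $F$ with $\tau U$.

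\begin{lemma}[Comparison]\label{lem:compare}
Let $(Y_i,Z_i)$, $1\le i\le n$, be independent random points of $[0,1]^2$; the two coordinates of a point may be dependent. Then $Y=\sum_iY_i$ and $Z=\sum_iZ_i$ satisfy
\[
\Prob[Y\ge Z]\le\exp\bigl(\E Y-\tfrac12\E Z\bigr).
\]
\end{lemma}

\begin{proof}
For $y,z\in[0,1]$, convexity gives $2^y\le1+y$ and $2^{-z}\le1-z/2$, so $2^{y-z}\le1+y-z/2$. By Markov's inequality and independence,
\[
\Prob[Y\ge Z]\le\E\,2^{Y-Z}\le\prod_i\bigl(1+\E Y_i-\tfrac12\E Z_i\bigr)\le\exp\bigl(\E Y-\tfrac12\E Z\bigr).\qedhere
\]
\end{proof}

\subsection{Genuine common neighbors}

The endpoints of a true edge share all nodes near their midpoint. By doubling, this accounts for a definite fraction of their neighbors.

\begin{lemma}\label{lem:genuine}
Under \textsf{Assumption-T}, if $d_X(u,v)\le r$, then $\Prob[T\le\tau U]\le n^{-4}$.
\end{lemma}

\begin{proof}
Let $z$ be a midpoint of $u$ and $v$, and set $\beta=\mu(\B(z,r/2))\ge s$ and $M=(n-2)(1-p)^2\beta$. A node $w\ne u,v$ in $\B(z,r/2)$ is joined to both $u$ and $v$ in $\tG$, and both edges survive with probability $(1-p)^2$. Thus $\E T\ge M$.

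A node outside $\B(z,2r)$ is joined to neither $u$ nor $v$ in $\tG$, so it contributes to $U$ with probability at most $2q$. Since $\mu(\B(z,2r))\le L^2\beta$, we get
\[
\E U\le2+(n-2)(L^2\beta+2q)\le2+(n-2)\beta\,(L^2+2q/s).
\]
The upper bound on $\tau$ now gives $\tau\,\E U\le\frac12+\frac M4$, and Lemma \ref{lem:compare} yields
\[
\Prob[\tau U\ge T]\le e^{1/2-M/4}.
\]
This is at most $n^{-4}$, because $M/4\ge\tau s(n-2)\ge8\ln n$.
\end{proof}

\subsection{False common neighbors}

A false node needs an inserted edge in addition to an edge that already places it in the union. This costs a factor of $q$, wherever $u$ and $v$ lie.

\begin{lemma}\label{lem:false}
Under \textsf{Assumption-T}, for all positions of $u$ and $v$, we have $\Prob[F\ge\tau U]\le n^{-4}$.
\end{lemma}

\begin{proof}
Condition on the position $x$ of a node $w\ne u,v$. If $x$ is within distance $r$ of both $u$ and $v$, then $F_w=0$. Otherwise, say $d_X(x,v)>r$. Then $(v,w)$ is observed with probability $q$, independently of $(u,w)$, so
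\[
\E[F_w\mid x]=q\,\Prob[w\in N_\oG(u)\mid x]\le q\,\E[U_w\mid x].
\]
Averaging over $x$ and summing over $w$ gives $\E F\le q\,\E U$. The nodes in $\B(u,r/2)$ show that $\E U\ge(1-p)s(n-2)$. By Lemma \ref{lem:compare} and the lower bound on $\tau$,
\[
\Prob[F\ge\tau U]\le e^{-(\tau/2-q)\,\E U}\le n^{-4}.\qedhere
\]
\end{proof}

\section{Recovering the shortest path metric}
\label{sec:recovery}

The two lemmas will show that every edge of $\tG$, and every edge of $\fG$, has a genuine common neighbor. That neighbor provides a path of length two in the other graph.

\begin{theorem}\label{thm:main}
Let $\mu$ be an $L$-doubling probability measure on a compact geodesic space, giving mass at least $s$ to each ball of radius $r/2$. Let $\tG$, $\oG$ and $\fG$ be the graphs of Section \ref{sec:model}. If \textsf{Assumption-T} holds, then $d_\fG$ is a $2$-approximation of $d_\tG$ with probability at least $1-n^{-2}$.
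\end{theorem}

\begin{proof}
Average Lemmas \ref{lem:genuine} and \ref{lem:false} over the positions of $u$ and $v$, and take a union bound over the pairs. With probability at least $1-2\binom n2n^{-4}\ge1-n^{-2}$,
\[
\text{(a) }\ T>\tau U\ \text{ for every edge of }\tG,\qquad
\text{(b) }\ F<\tau U\ \text{ for every pair of nodes.}
\]
Assume both. By (a) and \eqref{eqn:index}, every edge that lies in both $\tG$ and $\oG$ also lies in $\fG$. So if $w$ is a genuine common neighbor of $u$ and $v$, then the path $u,w,v$ lies in both $\tG$ and $\fG$.

Every edge of $\tG$ has $T>0$ by (a). Every edge of $\fG$ has $T+F\ge\tau U$ by \eqref{eqn:index}, and hence $T>0$ by (b). Thus each edge of either graph can be replaced by a path of length two in the other. Doing so along shortest paths gives $d_\fG\le2d_\tG$ and $d_\tG\le2d_\fG$.
\end{proof}

It remains to match the parameters with those of \cite[Theorem 4.4]{PSTW17}. The lower bound on $\tau$ appears there as $\frac{(c+2)q}{1-p}+o(1)$, where the $o(1)$ abbreviates a term given in their Lemma 4.3. We write that term out.

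\begin{cor}[The theorem of Parthasarathy, Sivakoff, Tian and Wang]\label{cor:original}
In the model of Section \ref{sec:model}, suppose that $s\ge\frac{12\ln n}{n-2}$, that $q\le cs$, and that
\[
\frac{(c+2)q}{1-p}+\frac{2(c+2)}{1-p}\sqrt{\frac{\ln n}{s(n-2)}}
\;\le\;\tau\;\le\;\frac{(1-p)^2}{\bigl(10+\frac5{3\ln n}+20c\bigr)L^2}.
\]
Then $d_\fG$ is a $2$-approximation of $d_\tG$ with probability at least $1-n^{-2}$.
\end{cor}

\begin{proof}
Put $\eta=\frac{\ln n}{s(n-2)}\le\frac1{12}$. Since $c\ge0$ and $\sqrt\eta\ge2\eta$, we have $\tau\ge2q+8\eta/(1-p)$. Also $4(L^2+2q/s)\le(4+8c)L^2\le(10+20c)L^2$. Hence \textsf{Assumption-T} holds.
\end{proof}

\paragraph{Discussion of the parameters.}
The original statement also assumes $p\le\frac14$, $q\le\frac18$ and $sn=\omega(\ln n)$. None of these has to be imposed separately here. When they hold, the term added to $2q$ in \textsf{Assumption-T} is $o(1)$ however fast $c$ grows. When $p=0$, the proof of Theorem \ref{thm:main} gives $\tG\subseteq\fG$, and so $\frac12d_\tG\le d_\fG\le d_\tG$. This is the conclusion of the insertion-only result \cite[Theorem 3.7]{PSTW17}.

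\paragraph{The geodesic hypothesis.}
That $X$ is geodesic is a standing assumption of \cite{PSTW17}. It is used in the proof of their Theorem 4.4, though not repeated in the statement, and it cannot be dropped. Take $X=[0,1]\cup[2,3]$ with the Euclidean distance and the uniform measure, which is $4$-doubling. Let $r=1.001$, $s=1/4$, $p=q=0$, $c=1$ and $\tau=1/500$. The numerical hypotheses of Corollary \ref{cor:original} hold for large $n$, and $\tG$ is connected with high probability. But an edge between the two intervals has $U=n$, while its common neighbors lie in $[0.999,1]\cup[2,2.001]$, a set of mass $1/1000$. With high probability all such edges are discarded, and $\fG$ is disconnected.

\paragraph{Extension to locally doubling measures.}
Midpoints and doubling enter only in Lemma \ref{lem:genuine}. Theorem \ref{thm:main} therefore holds as soon as pairs at distance at most $r$ have midpoints and the doubling inequality holds at the two radii $R=r/2$ and $R=r$. This covers the local version stated at the end of \cite[Section 4]{PSTW17}.

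\section{Concluding remarks}

Under \textsf{Assumption-T}, the filter succeeds because false common neighbors alone cannot lift an edge to the threshold, while genuine ones alone lift every true edge above it. We chose the base $2$ in Lemma \ref{lem:compare} for convenience and have not optimized the constants. \textsf{Assumption-T} can hold only if $s=\Omega(\ln n/n)$ and $q=O(\sqrt s)$, and our argument makes no claim outside that range. For larger $q$, it would be interesting to have a comparably short analysis of the clique filter of \cite{KTW19}.

\begin{thebibliography}{9}

\bibitem{ACKS12}
I.~Abraham, S.~Chechik, D.~Kempe and A.~Slivkins.
Low-distortion inference of latent similarities from a multiplex social network.
arXiv:1202.0922, 2012.

\bibitem{HJM26}
H.~Huang, P.~Jiradilok and E.~Mossel.
Denoising distances in metric measure spaces.
arXiv:2606.18301, 2026.

\bibitem{KTW19}
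M.~Kahle, M.~Tian and Y.~Wang.
Local cliques in ER-perturbed random geometric graphs.
In \emph{Proc.\ ISAAC 2019}, LIPIcs 149, 29:1--29:22. arXiv:1810.08383.

\bibitem{KY14}
C.~Koufogiannakis and N.~E.~Young.
A nearly linear-time PTAS for explicit fractional packing and covering linear programs.
\emph{Algorithmica}, 2014. arXiv:0801.1987.

\bibitem{PSTW17}
S.~Parthasarathy, D.~Sivakoff, M.~Tian and Y.~Wang.
A quest to unravel the metric structure behind perturbed networks.
In \emph{Proc.\ SoCG 2017}, LIPIcs 77, 53:1--53:16.
Statement numbers refer to the full version, arXiv:1703.05475.

\bibitem{SCM10}
P.~Sarkar, D.~Chakrabarti and A.~W.~Moore.
Theoretical justification of popular link prediction heuristics.
In \emph{Proc.\ COLT 2010}.

\bibitem{WS98}
D.~J.~Watts and S.~H.~Strogatz.
Collective dynamics of `small-world' networks.
\emph{Nature} 393:440--442, 1998.

\end{thebibliography}

\end{document}
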